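\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dHV}{d_{\mathrm{HV}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Sharp Noise Threshold for Waveform Inversion with the HV Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The HV metric is a transport-based distance between signed signals that has been proposed as a misfit for full-waveform inversion. We ask whether minimizing it against data with stationary centered noise recovers the clean signal as the number of noise samples $n$ grows. We prove that the answer is decided by the number
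\[
\sigma_c=\pi\min_{k\ge1}\Big(\frac{\kappa}{k^2\pi^2}+\lambda+\varepsilon k^2\pi^2\Big)^{1/2},
\]
which depends on the hyperparameters $(\kappa,\lambda,\varepsilon)$ and not on the signal. If the standard deviation $\sigma$ of the noise is at most $\sigma_c$, the clean signal is the unique global minimizer of the limiting misfit. If $\sigma>\sigma_c$, the global minimizers are time-warped copies of it, and a nonconstant continuous signal is not even a local minimizer. Below the threshold we compute the Hessian in closed form and show that regular models are recovered at the rate $n^{-1/2}$. For generic hyperparameters, the worst-case rate at the threshold is $n^{-1/6}$, and the warp above it grows like $(\sigma-\sigma_c)^{1/2}$ with an explicit constant. The threshold is sharp already for the recovery of a constant wave speed from one trace.
\end{abstract}

\noindent\textbf{Keywords:} full waveform inversion, HV metric, metamorphosis, noise, consistency

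\noindent\textbf{MSC Classification:} 49N45, 58E07, 62F12, 86A15

\section{Introduction}

In an inverse problem, a parameter $m_0$ is observed through a forward operator $F$, and the signal $g=F(m_0)$ is recorded with an error $\eta$. The usual reconstruction is
\begin{equation}\label{eq:fit}
\hat m\in\arg\min_m\ \mathcal D\bigl(F(m),g+\eta\bigr)
\end{equation}
for some misfit $\mathcal D$. A basic requirement on $\mathcal D$ is \emph{consistency}: if $\eta$ consists of many independent centered fluctuations, they should average out and $\hat m$ should approach $m_0$. Least squares has this property at every noise amplitude.

In full-waveform inversion (FWI), least squares suffers from cycle skipping~\cite{VO}, and transport-based misfits have been developed to replace it. The Wasserstein distance is insensitive to oscillatory perturbations of a density~\cite{EFY,ERY}, but it does not apply directly to signed data. The HV metric does. It is a metamorphosis metric in the sense of Miller, Trouv\'e and Younes~\cite{MY,TY}, and its one-dimensional theory is due to Han, Slep\v{c}ev and Yang~\cite{HSY}. Zeng, Neumann and Yang~\cite{ZNY} used it in frequency-domain FWI, found it robust to noise in experiments, and noted that a theoretical explanation was missing. Neumann and Yang~\cite{NY} brought it to the time domain and computed its Hessian for clean data. They use small hyperparameters to encourage transport, and leave noise sensitivity and the choice of hyperparameters for future work.

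In this work, we ask whether the HV misfit is consistent. To our knowledge this has not been asked before. There is a specific reason for doubt. The metric charges for a change of amplitude in proportion to the length of the interval on which it occurs. A path can therefore compress one part of the record, erase the noise there cheaply, and then do the same with the rest. If the saving exceeds the cost of the motion, noise alone sets the time axis moving, and the signal is carried with it.

Our main result, Theorem~\ref{thm:main}, shows that this happens exactly when the noise level exceeds an explicit number $\sigma_c$. The result is global and holds for all hyperparameters. It proves the robustness of the metric up to $\sigma_c$, and it shows that small hyperparameters come at a price, since $\sigma_c$ tends to zero with them.

Bias caused by registering noise is known in template estimation~\cite{AAT,MHP,DATP1}. For isometric group actions, Devilliers et al.~\cite{DATP1} prove inconsistency under conditions that include Gaussian noise of any size. For non-isometric actions they prove it for sufficiently large noise~\cite{DATP2}. Those works average many observations in a quotient space. Our problem has a single record, and it has an exactly determined range of noise levels with no asymptotic bias. The proof of this uses the square-root map of Younes~\cite{Y98,Y18}, which sends a first-order metamorphosis metric to a Hilbert sphere; see also Lenells~\cite{Len}. The rate $n^{-1/6}$ at the threshold is analogous to the ``smeary'' limit theorems for Fr\'echet means of Eltzner and Huckemann~\cite{EH}.

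Section~\ref{sec:back} fixes the noise model and recalls the metric. Section~\ref{sec:limit} identifies the limiting misfit, and Section~\ref{sec:crit} determines the threshold. Section~\ref{sec:local} treats the Hessian, the onset of the bias and the rates of convergence. Section~\ref{sec:fwi} applies the results to seismic inversion, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

Throughout, $x\in[0,1]$ is the rescaled recording time and $t\in[0,1]$ is the parameter along a path of signals. A dot denotes $\partial_t$, and $\|\cdot\|$ is the $L^2$ norm. Compositions and inverses are taken in the variable $x$.

\subsection{Waveform Inversion with Noisy Data}

Time-domain FWI with the HV metric compares the data trace by trace, so we consider one trace $g\in L^2(0,1)$. We call a sequence $\eta_n\in L^2(0,1)$ \emph{noise of level} $\sigma\ge0$ if
\begin{equation}\label{eq:noise}
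\int_0^x\eta_n\to0\quad\text{and}\quad\int_0^x\eta_n^2\to\sigma^2x\qquad\text{for every }x\in[0,1].
\end{equation}
Then $\eta_n\rightharpoonup0$ in $L^2$, and $\eta_n^2\,dx\rightharpoonup\sigma^2dx$ as measures. The main example is sampled white noise,
\begin{equation}\label{eq:white}
\eta_n(x)=\xi_{\lceil nx\rceil},\qquad \xi_1,\xi_2,\dots\ \text{i.i.d.},\quad \mathbb E\xi_1=0,\quad \mathbb E\xi_1^2=\sigma^2,
\end{equation}
which satisfies~\eqref{eq:noise} almost surely by the law of large numbers. So does $\xi(nx)$ for any centered stationary ergodic process $\xi$ of variance $\sigma^2$. Thus $n$ is the number of correlation lengths in the record. For least squares,
\[
\|f-g-\eta_n\|^2-\|\eta_n\|^2\to\|f-g\|^2,
\]
and the limit does not depend on $\sigma$.

\subsection{The HV Metric}

Fix $\kappa,\varepsilon>0$ and $\lambda\ge0$. Equip $V=H^2(0,1)\cap H_0^1(0,1)$ with the norm
\[
\|v\|_V^2=\int_0^1\bigl(\kappa v^2+\lambda v_x^2+\varepsilon v_{xx}^2\bigr)\,dx .
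\]
The HV metric on $L^2(0,1)$ is defined by~\cite{HSY,NY}
\begin{equation}\label{eq:HV}
\dHV^2(f,g)=\inf\ \frac12\int_0^1\bigl(\|v\|_V^2+\|z\|^2\bigr)\,dt ,
\end{equation}
where the infimum runs over $v\in L^2((0,1);V)$ and $z\in L^2((0,1)^2)$ such that $\dot\rho+v\rho_x=z$ has a weak solution with $\rho(\cdot,0)=g$ and $\rho(\cdot,1)=f$. We use one fact about such solutions~\cite[Lemma~2.7]{HSY}: if $\phi$ is the flow of $v$, then
\begin{equation}\label{eq:char}
\rho(\phi(x,t),t)=g(x)+\int_0^tz(\phi(x,s),s)\,ds .
\end{equation}
Conversely, a change of variables shows that~\eqref{eq:char} defines a weak solution.

The hyperparameters enter our results through
\begin{equation}\label{eq:mu}
\mu_k=\frac{\kappa}{(k\pi)^2}+\lambda+\varepsilon(k\pi)^2,\qquad \mu=\min_{k\ge1}\mu_k,\qquad \boxed{\sigma_c=\pi\sqrt\mu .}
\end{equation}
Expanding in a sine series gives
\begin{equation}\label{eq:poincare}
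\|v\|_V^2\ge\mu\|v_x\|^2\qquad\text{for }v\in V,
\end{equation}
with equality exactly on the finite-dimensional space $N=\operatorname{span}\{\sin k\pi x:\mu_k=\mu\}$.

\section{The Limiting Misfit}\label{sec:limit}

We describe a flow by its displacement $\psi$, because the action is a smooth function of this variable. Let
\[
X=\{\psi\in H^1((0,1);V):\psi(\cdot,0)=0\},\qquad\|\psi\|_X^2=\int_0^1\|\dot\psi\|_V^2\,dt ,
\]
and let $U$ be the set of $\psi\in X$ with $1+\psi_x>0$ on $[0,1]^2$. To each $\psi\in U$ we attach
\[
\phi=x+\psi,\qquad \Phi=\phi(\cdot,1),\qquad J=\phi_x,\qquad v=\dot\phi\circ\phi^{-1},\qquad h(x)=\Big(\int_0^1\frac{dt}{J(x,t)}\Big)^{-1},
\]
and the two numbers
\[
K(\psi)=\int_0^1\|v\|_V^2\,dt,\qquad R(\psi)=1-\int_0^1h\,dx .
\]
The harmonic mean is at most the arithmetic mean, and $\int_0^1J\,dx=1$. Hence $0\le R<1$. With $u=\log J$ we have $v_x\circ\phi=\dot u$ and $v_{xx}\circ\phi=\dot u_x/J$, so
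\begin{equation}\label{eq:K}
K(\psi)=\iint\Big((\kappa\dot\psi^2+\lambda\dot u^2)e^u+\varepsilon\dot u_x^2e^{-u}\Big)\,dx\,dt .
\end{equation}

\begin{lemma}\label{lem:basic}
The set $U$ is open, and $\psi\mapsto v$ is a bijection from $U$ onto $L^2((0,1);V)$. The maps $K$, $R$ and $\psi\mapsto h\in H^1(0,1)$ are real analytic. On each set $U_M=\{K\le M\}$ the following hold.
\begin{enumerate}
\item[(i)] For some $C=C(M)$, we have $C^{-1}\le J\le C$, $\|\psi\|_X^2\le CK(\psi)$ and $\|h-1\|_{H^1}\le C\|\psi\|_X$.
\item[(ii)] $U_M$ is weakly sequentially compact. If $\psi_n\rightharpoonup\psi$ in $U_M$, then $\phi_n,J_n,h_n$ converge uniformly and $K(\psi)\le\liminf K(\psi_n)$. If also $f_n\to f$ in $L^2$, then $f_n\circ\Phi_n\to f\circ\Phi$ in $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $\mathcal B=H^1((0,1);H^1(0,1))$ is a Banach algebra that embeds compactly in $C([0,1]^2)$, and $\|\psi\|_X$ is equivalent to $\|\psi_x\|_{\mathcal B}$. Thus $U$ is open. By the chain rule, a positive element of $\mathcal B$ has its reciprocal and logarithm in $\mathcal B$. These operations are locally given by power series, so the analyticity follows from~\eqref{eq:K} and the definition of $h$.

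Formula~\eqref{eq:K} shows that $v\in L^2((0,1);V)$ for $\psi\in U$. Conversely, since $V\subset C^1$, any such $v$ has a unique flow of $C^1$ diffeomorphisms, with $u(x,t)=\int_0^tv_x(\phi(x,s),s)\,ds$. This gives $|u|\le CK^{1/2}$. The identity $\dot u_x=J\,v_{xx}\circ\phi$ then gives $\|u\|_{\mathcal B}\le C(M)K^{1/2}$. Since $\psi_x=e^u-1$ and $1/J-1=-\psi_xe^{-u}$, we obtain $\psi\in U$ and (i).

By (i), $U_M$ is bounded in $X$. Along a weakly convergent sequence, $J_n$ converges uniformly to a positive limit, and $u_n\rightharpoonup u$ in $\mathcal B$. The weights $e^{\pm u_n}$ in~\eqref{eq:K} converge uniformly, which gives lower semicontinuity. The last claim is clear for a fixed continuous $f$. It extends by density, because the operators $f\mapsto f\circ\Phi_n$ are uniformly bounded on $L^2$.
\end{proof}

The elimination of $z$ in the next lemma is standard; compare~\cite[Remark~2.8]{HSY} and~\cite[Sec.~2.2]{Y18}.

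\begin{lemma}\label{lem:lag}
For $f,g\in L^2(0,1)$,
\begin{equation}\label{eq:lag}
2\dHV^2(f,g)=\min_{\psi\in U}\Big\{K(\psi)+\int_0^1(f\circ\Phi-g)^2h\,dx\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $v$ and put $Z=z\circ\phi$. By~\eqref{eq:char}, the only constraint on $Z$ is $\int_0^1Z\,dt=f\circ\Phi-g$. The Cauchy--Schwarz inequality gives
\[
\iint z^2\,dx\,dt=\iint Z^2J\,dx\,dt\ge\int_0^1(f\circ\Phi-g)^2h\,dx ,
\]
with equality for $Z=(f\circ\Phi-g)h/J$. The minimum over $\psi$ is attained by Lemma~\ref{lem:basic}(ii).
\end{proof}

We now define
\begin{equation}\label{eq:D}
E_\sigma=K-\sigma^2R,\qquad D_\sigma(f,g)=\min_{\psi\in U}\Big\{E_\sigma(\psi)+\int_0^1(f\circ\Phi-g)^2h\,dx\Big\},
\end{equation}
so that $D_0=2\dHV^2$. Since $E_\sigma\ge K-\sigma^2$, comparison with $\psi=0$ confines the minimization to $U_M$ with $M=\sigma^2+\|f-g\|^2$. Hence the minimum is attained, and $D_\sigma$ is Lipschitz on bounded subsets of $L^2\times L^2$. For the same reason, the set $\mathcal M_\sigma$ of global minimizers of $E_\sigma$ is nonempty.

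\begin{proposition}\label{prop:limit}
Let $\eta_n$ be noise of level $\sigma$, let $g\in L^2$, and let $\mathcal F\subset L^2$ be compact. Then
\[
2\dHV^2(f,g+\eta_n)-\|\eta_n\|^2\to D_\sigma(f,g)\qquad\text{uniformly for }f\in\mathcal F .
\]
If $f_n$ minimizes $\dHV(\cdot,g+\eta_n)$ over $\mathcal F$, then every limit point of $f_n$ minimizes $D_\sigma(\cdot,g)$ over $\mathcal F$.
\end{proposition}

\begin{proof}
Write $r=f\circ\Phi-g$. Expanding the square in~\eqref{eq:lag} shows that $2\dHV^2(f,g+\eta_n)-\|\eta_n\|^2$ is the minimum over $\psi$ of
\begin{equation}\label{eq:Gn}
G_n(f,\psi)=E_\sigma(\psi)+\int r^2h-2\int\eta_n\,rh+\int(\eta_n^2-\sigma^2)(h-1).
\end{equation}
Since $\|\eta_n\|$ is bounded, the minimizers in~\eqref{eq:D} and~\eqref{eq:Gn} lie in one set $U_M$. As $(f,\psi)$ ranges over $\mathcal F\times U_M$, Lemma~\ref{lem:basic}(ii) shows that $rh$ ranges over a compact subset of $L^2$, and $h$ over a compact subset of $C[0,1]$. The weak convergences that follow~\eqref{eq:noise} are uniform on compact sets of test functions. So the last two terms of~\eqref{eq:Gn} tend to zero uniformly. The statement about minimizers follows from uniform convergence and continuity.
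\end{proof}

The whole effect of the noise is the term $-\sigma^2R$. It is the saving obtained by erasing the noise while it is compressed.

\section{The Critical Noise Level}\label{sec:crit}

In this section we decide when the saving $\sigma^2R$ can exceed the cost $K$. We first locate the loss of linear stability. We then show that no flow, however large, is profitable before that point. Finally, we show that after that point the optimal flows displace every nonconstant continuous signal.

\subsection{The Second Variation}

Let a bar denote the average over $t$. Expanding $1/J$ gives, in $H^1(0,1)$,
\begin{equation}\label{eq:hexp}
h=1+\overline{\psi_x}-\overline{\bigl(\psi_x-\overline{\psi_x}\bigr)^2}+O(\|\psi\|_X^3).
\end{equation}
The linear term integrates to zero in $x$. Hence $E_\sigma=Q_\sigma+O(\|\psi\|_X^3)$, where
\[
Q_\sigma(\psi)=\|\psi\|_X^2-\sigma^2\iint\bigl(\psi_x-\overline{\psi_x}\bigr)^2\,dx\,dt .
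\]
The functions $e_{jl}=(1-\cos j\pi t)\sin l\pi x$, $j,l\ge1$, form an orthogonal basis of $X$, and
\begin{equation}\label{eq:Q}
Q_\sigma\Big(\sum c_{jl}e_{jl}\Big)=\frac14\sum_{j,l}(l\pi)^2\bigl(j^2\pi^2\mu_l-\sigma^2\bigr)c_{jl}^2 .
\end{equation}
In particular, $\psi=0$ is not a local minimizer of $E_\sigma$ when $\sigma>\sigma_c$.

\subsection{A Global Inequality}

Put $\omega(t)=\sin^2(\pi t/2)$, and split the critical energy as
\begin{equation}\label{eq:split}
E_{\sigma_c}=S+\mu B,\qquad S=\int_0^1\bigl(\|v\|_V^2-\mu\|v_x\|^2\bigr)dt,\qquad B=\int_0^1\|v_x\|^2dt-\pi^2R .
\end{equation}

\begin{proposition}\label{prop:global}
The following statements hold on $U$.
\begin{enumerate}
\item[(i)] $B(\psi)\ge0$, with equality if and only if $\psi(x,t)=\omega(t)(\Phi(x)-x)$.
\item[(ii)] $E_{\sigma_c}(\psi)>0$ for $\psi\ne0$. If $E_{\sigma_c}(\psi_n)\to0$, then $\|\psi_n\|_X\to0$.
\end{enumerate}
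\end{proposition}

\begin{proof}
(i) We apply the square-root map of~\cite{Y98,Y18}, with a phase that makes a quarter turn at every point:
\[
\gamma=\sqrt J\,e^{i\vartheta},\qquad\vartheta(x,t)=\frac\pi2\,h(x)\int_0^t\frac{ds}{J(x,s)} .
\]
Since $\int_0^1J\,dx=1$, the curve $t\mapsto\gamma(\cdot,t)$ lies on the unit sphere of the real Hilbert space $L^2((0,1);\mathbb C)$. Its endpoints $1$ and $i\sqrt{\Phi_x}$ are orthogonal, so its length is at least $\pi/2$. Therefore
\[
\frac{\pi^2}4\le\int_0^1\|\dot\gamma\|^2dt=\iint\Big(\frac{\dot J^2}{4J}+\frac{\pi^2h^2}{4J}\Big)dx\,dt=\frac14\int_0^1\|v_x\|^2dt+\frac{\pi^2}4\int_0^1h\,dx ,
\]
which is $B\ge0$. Equality holds exactly for the great circle $\gamma=\cos(\pi t/2)+i\sqrt{\Phi_x}\sin(\pi t/2)$. In that case $J=1+\omega(\Phi_x-1)$, as claimed. Conversely, suppose that $J$ has this form. The great circle has modulus $\sqrt J$, and its phase increases from $0$ to $\pi/2$ at a rate proportional to $1/J$. So it coincides with $\gamma$.

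(ii) By~\eqref{eq:poincare} and (i), both $S$ and $B$ are nonnegative. Suppose that both vanish. Then $\psi=\omega p$ with $p=\Phi-\id$, and
\[
v(\cdot,t)=\dot\omega(t)\,p^{\omega(t)},\qquad p^s:=p\circ(\id+sp)^{-1}.
\]
Since $S=0$, we have $p^s\in N$ for almost every $s\in[0,1]$, and hence for every $s$ by continuity. The family $p^s$ solves Burgers' equation $\partial_sp^s=-p^s\partial_xp^s$. If $p\neq0$, let $l$ be the largest index such that $\sin l\pi x$ occurs in some $p^s$. For that $s$, the right-hand side contains $\sin2l\pi x$ and the left-hand side does not. Hence $p=0$ and $\psi=0$.

Now let $E_{\sigma_c}(\psi_n)\to0$. Then $K(\psi_n)$ is bounded, and every weak limit point has $E_{\sigma_c}\le0$. Thus $\psi_n\rightharpoonup0$ and $R(\psi_n)\to0$. It follows that $K(\psi_n)\to0$, and Lemma~\ref{lem:basic}(i) finishes the proof.
\end{proof}

\subsection{Properties of Minimizing Flows}

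Instability of $\psi=0$ does not by itself produce a bias. An optimal flow might move only where $g$ is flat, or it might return to the identity at $t=1$. The next two lemmas exclude these possibilities.

\begin{lemma}\label{lem:analytic}
If $\psi$ is a critical point of $E_\sigma$, then $\Phi$ is real analytic on $[0,1]$, endpoints included. If moreover $g\circ\Phi=g$ for a nonconstant $g\in C[0,1]$, then $\Phi=\id$.
\end{lemma}

\begin{proof}
We read the Euler--Lagrange equation as an ordinary differential equation in $x$. Let $Y$ be the space of $H^1$ functions of $t$ that vanish at $t=0$, with inner product $\int_0^1\dot y_1\dot y_2\,dt$. Regard $\psi$ and $u$ as elements of $H^1((0,1);Y)$, and write a prime for $d/dx$. By~\eqref{eq:K}, $E_\sigma+\sigma^2=\int_0^1\Lambda(\psi,u,u')\,dx$ with
\[
\Lambda=\frac12\langle A(u)u',u'\rangle_Y+\int_0^1(\kappa\dot\psi^2+\lambda\dot u^2)e^u\,dt+\sigma^2\Big(\int_0^1e^{-u}dt\Big)^{-1}.
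\]
Here $A(u)$ is the invertible operator on $Y$ that multiplies $\dot y$ by $2\varepsilon e^{-u}$. Let $M_u$ denote multiplication by $e^u$ on $Y$. The maps $\Lambda$, $A(u)^{-1}$ and $M_u$ are analytic in their arguments.

Let $\zeta\in H_0^1((0,1);Y)$ satisfy $\int_0^1M_u\zeta\,dx=0$. Then $\delta\psi(x)=\int_0^xM_u\zeta$ belongs to $X$, and the corresponding variation of $u$ is $\zeta$. Put $P=A(u)u'$, and let $\nu$ be a primitive of $\nabla_\psi\Lambda$. Criticality and one integration by parts give
\begin{equation}\label{eq:EL}
\int_0^1\Big(\langle\nabla_u\Lambda-M_u^*\nu,\zeta\rangle_Y+\langle P,\zeta'\rangle_Y\Big)dx=0 .
\end{equation}
The map $\zeta\mapsto\int_0^1M_u\zeta\,dx$ is onto $Y$, as one sees by taking $\zeta=6x(1-x)M_u^{-1}y$. By the Lagrange multiplier rule, we can add a constant to $\nu$ so that~\eqref{eq:EL} holds for all $\zeta\in H_0^1((0,1);Y)$. The gradient $\nabla_u\Lambda$ is at most quadratic in $u'$, so it is integrable. Hence $P$ is absolutely continuous, and
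\[
\psi'=e^u-1,\qquad u'=A(u)^{-1}P,\qquad\nu'=\nabla_\psi\Lambda,\qquad P'=\nabla_u\Lambda-M_u^*\nu .
\]
After substituting the second equation into the last, this is an autonomous system with an analytic vector field on $Y^4$. By Cauchy's theorem in Banach spaces and uniqueness, the solution extends analytically to a neighborhood of $[0,1]$. Evaluating $\psi$ at $t=1$ proves the first claim.

If $\Phi\ne\id$, it therefore has finitely many fixed points. Between two consecutive fixed points, all forward orbits converge to the same endpoint. A continuous $g$ with $g\circ\Phi=g$ is constant on each of these intervals, and so it is constant.
\end{proof}

We call $\psi\in U$ a \emph{loop} if $\Phi=\id$.

\begin{lemma}\label{lem:loop}
Let $\psi$ be a loop. Suppose that every loop $\tilde\psi$ with $E_\sigma(\tilde\psi)=E_\sigma(\psi)$ is a local minimizer of $E_\sigma$ on $U$. Then $\psi=0$.
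\end{lemma}

\begin{proof}
We first show that any local minimizer comes to rest at $t=1$. Freeze it after time $1-\delta$, that is, replace $t$ by $\min(t,1-\delta)$. The frozen flow tends to the original one in $X$ as $\delta\to0$. The cost $K$ decreases by $\int_{1-\delta}^1\|v\|_V^2dt$. Since $J$ is $\frac12$-H\"older in $t$ uniformly in $x$, the function $h$ changes by $O(\delta^{3/2})$. Local minimality gives
\begin{equation}\label{eq:rest}
\int_{1-\delta}^1\|v\|_V^2\,dt=O(\delta^{3/2}).
\end{equation}

Now extend the flow $\phi$ of the given loop periodically in $t$. For $0<\tau<1$, set
\[
\phi^\tau(\cdot,t)=\phi(\cdot,t+\tau)\circ\phi(\cdot,\tau)^{-1}.
\]
This is a loop with velocity $v(\cdot,t+\tau)$, so it has the same $K$. Its weight satisfies $h^\tau(\phi(x,\tau))=h(x)/J(x,\tau)$, so it has the same $R$. It is therefore a local minimizer, and~\eqref{eq:rest} gives $\int_{\tau-\delta}^\tau\|v\|_V^2dt=o(\delta)$. This holds for every $\tau$, so $v=0$ by Lebesgue's differentiation theorem.
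\end{proof}

\subsection{The Threshold Theorem}

We can now prove the main result of the paper.

\begin{theorem}\label{thm:main}
Let $g\in L^2(0,1)$. The global minimizers of $D_\sigma(\cdot,g)$ on $L^2(0,1)$ are exactly the signals $g\circ\Phi^{-1}$ with $\psi\in\mathcal M_\sigma$.
\begin{enumerate}
\item[(i)] If $\sigma\le\sigma_c$, then $g$ is the only global minimizer, and for all $f\in L^2(0,1)$,
\[
\Big(1-\frac{\sigma^2}{\sigma_c^2}\Big)\dHV^2(f,g)\le\frac12D_\sigma(f,g)\le\dHV^2(f,g).
\]
\item[(ii)] If $\sigma>\sigma_c$, then $\Phi\ne\id$ for every $\psi\in\mathcal M_\sigma$. If $g$ is continuous and nonconstant, every neighborhood of $g$ in $C[0,1]$ contains an $f$ with $D_\sigma(f,g)<D_\sigma(g,g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:D}, $D_\sigma(f,g)\ge\min E_\sigma$, with equality if and only if $f\circ\Phi=g$ for some $\psi\in\mathcal M_\sigma$. This is the first statement. For (i), write
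\begin{equation}\label{eq:convex}
E_\sigma=\Big(1-\frac{\sigma^2}{\sigma_c^2}\Big)K+\frac{\sigma^2}{\sigma_c^2}E_{\sigma_c}.
\end{equation}
Proposition~\ref{prop:global} gives $\mathcal M_\sigma=\{0\}$ and the lower bound. The upper bound follows from $R\ge0$.

Let $\sigma>\sigma_c$, so that $0$ is not a local minimizer of $E_\sigma$. A loop in $\mathcal M_\sigma$ would satisfy the hypothesis of Lemma~\ref{lem:loop} and would equal $0$. Hence $\mathcal M_\sigma$ contains no loop.

Suppose now that a nonconstant $g$ is a local minimizer of $D_\sigma(\cdot,g)$ in $C[0,1]$. Let $\psi$ be any optimal flow for $D_\sigma(g,g)$. The signals $f_s=g+s(g\circ\Phi^{-1}-g)$ satisfy
\[
f_s\circ\Phi-g=(1-s)(g\circ\Phi-g).
\]
Local minimality for small $s>0$ forces $g\circ\Phi=g$, and so $D_\sigma(g,g)=E_\sigma(\psi)$. If $\tilde\psi$ is close to $\psi$, then $g\circ\tilde\Phi^{-1}$ is uniformly close to $g\circ\Phi^{-1}=g$. Therefore
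\[
E_\sigma(\tilde\psi)\ge D_\sigma(g\circ\tilde\Phi^{-1},g)\ge D_\sigma(g,g)=E_\sigma(\psi).
\]
Thus every optimal flow is a local minimizer of $E_\sigma$, and by Lemma~\ref{lem:analytic} it is a loop. Every loop with the same energy is also optimal for $D_\sigma(g,g)$. Lemma~\ref{lem:loop} now gives $\psi=0$, which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:cons}
Let $\eta_n$ be noise of level $\sigma$, and let $f_n$ minimize $\dHV(\cdot,g+\eta_n)$ over a compact set $\mathcal F\subset L^2$ containing $g$.
\begin{enumerate}
\item[(i)] If $\sigma\le\sigma_c$, then $f_n\to g$ in $L^2$.
\item[(ii)] Let $\sigma>\sigma_c$, let $g\in H^1$ be nonconstant, and let $\mathcal F=\{\|f\|_{H^1}\le M\}$ with $M$ large enough. Then $\liminf\|f_n-g\|>0$, and every limit point of $f_n$ is $g\circ\Phi^{-1}$ for some $\psi\in\mathcal M_\sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
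In both cases $\mathcal F$ contains a global minimizer of $D_\sigma(\cdot,g)$. Apply Proposition~\ref{prop:limit} and Theorem~\ref{thm:main}.
\end{proof}

Part (i) extends to a sum over finitely many receivers with noise levels at most $\sigma_c$, because each limiting summand is nonnegative and vanishes only at the clean trace. In part (ii), the set $\mathcal M_\sigma$ does not depend on $g$, so a stronger signal suffers the same warps.

\begin{remark}
For constant signals,~\eqref{eq:lag} gives $2\dHV^2(\sigma,0)=\sigma^2+\min E_\sigma$. Hence linear interpolation between two constants is a shortest path if and only if they differ by at most $\sigma_c$. For $\varepsilon=0$ and a sufficiently large difference, its failure to be shortest was shown in~\cite[Lemma~2.2]{HSY}.
\end{remark}

\section{Local Properties of the Limiting Misfit}\label{sec:local}

We next describe how consistency is lost as $\sigma$ approaches and crosses $\sigma_c$.

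\subsection{The Hessian Operator}

For clean data, the Hessian found in~\cite{NY} is $I-g_x(L_0+g_x^2)^{-1}g_x$, where $L_0=\varepsilon\partial_x^4-\lambda\partial_x^2+\kappa$. Noise changes this formula by one factor in each mode. For $0<\sigma<\sigma_c$, define a positive operator with form domain $V$ by
\[
L_\sigma\sin l\pi x=(\alpha_l\cot\alpha_l)\,L_0\sin l\pi x,\qquad\alpha_l=\frac{\sigma}{2\sqrt{\mu_l}}\in\Big(0,\frac\pi2\Big).
\]

\begin{proposition}\label{prop:hess}
Let $\sigma<\sigma_c$, $g\in C^1[0,1]$ and $\theta\in L^2(0,1)$. Then
\[
\lim_{s\to0}\frac{D_\sigma(g+s\theta,g)}{s^2}=\bigl\langle\theta,\bigl(I-g_x(L_\sigma+g_x^2)^{-1}g_x\bigr)\theta\bigr\rangle .
\]
\end{proposition}

\begin{proof}
An optimal flow $\psi^s$ satisfies $E_\sigma(\psi^s)\le s^2\|\theta\|^2$. By~\eqref{eq:convex} and Lemma~\ref{lem:basic}, $\psi^s/s$ is bounded in $X$. Whenever $\psi^s/s\rightharpoonup\psi$, we have $h^s\to1$ uniformly and
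\[
s^{-1}\bigl((g+s\theta)\circ\Phi^s-g\bigr)\to\theta+g_x\psi(\cdot,1)\quad\text{in }L^2 .
\]
The positive form $Q_\sigma$ is weakly lower semicontinuous. Using this for the lower bound, and the competitors $s\psi$ for the upper bound, we find that the limit equals
\[
\min_{\psi\in X}\bigl\{Q_\sigma(\psi)+\|\theta+g_x\psi(\cdot,1)\|^2\bigr\}.
\]
Fix $p=\psi(\cdot,1)=\sum b_l\sin l\pi x$. In the coordinates of~\eqref{eq:Q}, this means $\sum_{j\text{ odd}}c_{jl}=b_l/2$. The partial fraction expansion of the tangent gives
\[
\sum_{j\text{ odd}}\frac1{j^2\pi^2\mu_l-\sigma^2}=\frac{\tan\alpha_l}{8\mu_l\alpha_l}.
\]
By the Cauchy--Schwarz inequality, the constrained minimum of $Q_\sigma$ is
\[
\frac12\sum_l(l\pi)^2\mu_l\,\alpha_l\cot\alpha_l\;b_l^2=\langle p,L_\sigma p\rangle .
\]
Finally, $\langle p,L_\sigma p\rangle+\|\theta+g_xp\|^2$ is minimized at $p=-(L_\sigma+g_x^2)^{-1}(g_x\theta)$, which gives the formula.
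\end{proof}

Noise thus lowers the cost of horizontal motion in every mode. The factor $\alpha_l\cot\alpha_l$ first vanishes at $\sigma=\sigma_c$.

\subsection{The Onset of the Bias}

We call the hyperparameters \emph{generic} if the minimum in~\eqref{eq:mu} is attained at a single index $k$. This fails only when $\kappa/\varepsilon=\pi^4l^2(l+1)^2$ for an integer $l\ge1$. In the generic case, put
\[
q=k\pi,\qquad\psi_*=\omega(t)\sin qx=\tfrac12e_{1k},\qquad\beta=\frac{3\sigma_c^2q^4}{256}\cdot\frac{\mu_{2k}-\mu}{4\mu_{2k}-\mu}>0 .
\]
We write $\psi=a\psi_*+w$, with $a\in\R$ and $w$ orthogonal to $\psi_*$ in $X$.

\begin{lemma}\label{lem:quartic}
For generic hyperparameters there is $c>0$ such that, as $\psi\to0$,
\begin{equation}\label{eq:quartic}
E_{\sigma_c}(\psi)\ge(\beta+o(1))a^4\qquad\text{and}\qquad E_{\sigma_c}(\psi)\ge c\bigl(a^4+\|w\|_X^2\bigr).
\end{equation}
There is also $w_*\perp\psi_*$ with $w_*(x,1)=\frac q4\sin2qx$ such that $E_{\sigma_c}(a\psi_*+a^2w_*)=(\beta+o(1))a^4$.
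\end{lemma}

\begin{proof}
We first compute the energy of $\psi=a\psi_*+a^2w_a$, assuming that $w_a\to w=\sum c_{jl}e_{jl}$ as $a\to0$. We treat the two terms of~\eqref{eq:split} separately.

The functional $B$ is analytic and nonnegative, and it vanishes at $a\psi_*$ by Proposition~\ref{prop:global}(i). So its derivative vanishes there too. Its quadratic part at $0$ is computed as in~\eqref{eq:Q}, and Taylor's formula at $a\psi_*$ gives
\[
a^{-4}B\to\frac{\pi^2}4\sum_{j,l}(l\pi)^2(j^2-1)c_{jl}^2 .
\]

For $S$, note that $\phi^{-1}=\id-a\psi_*+o(a)$ in $H^2$, uniformly in $t$. Since $\psi_*$ is smooth and composition with $\phi^{-1}$ tends strongly to the identity on $H^2$,
\[
v=\dot\psi\circ\phi^{-1}=a\dot\psi_*+a^2\bigl(\dot w-\psi_*\partial_x\dot\psi_*\bigr)+o(a^2)\quad\text{in }L^2((0,1);V).
\]
Here $\psi_*\partial_x\dot\psi_*=\dot\chi$, where
\[
\chi=\frac q4\,\omega^2\sin2qx=\frac q8e_{1,2k}-\frac q{32}e_{2,2k}=:\sum\chi_{jl}e_{jl}.
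\]
The functional $S$ is a bounded quadratic form in $v$ with $\dot\psi_*$ in its kernel. Combining the two terms, we obtain
\[
a^{-4}E_{\sigma_c}\to\mathcal E(w):=\frac{\pi^2}4\sum_{j,l}(l\pi)^2\Big(j^2(\mu_l-\mu)(c_{jl}-\chi_{jl})^2+\mu(j^2-1)c_{jl}^2\Big).
\]
The minimizer $w_*$ of $\mathcal E$ on $\psi_*^\perp$ has $c_{1,2k}=q/8$, and its only other nonzero coefficient is $c_{2,2k}$. Since $e_{2,2k}(\cdot,1)=0$, this gives the stated value of $w_*(\cdot,1)$. Moreover,
\[
\mathcal E(w_*)=\pi^2q^2\min_{y\in\R}\Big(4(\mu_{2k}-\mu)\bigl(y+\tfrac q{32}\bigr)^2+3\mu y^2\Big)=\beta .
\]

It remains to prove~\eqref{eq:quartic}, which we do by a Lyapunov--Schmidt reduction. By~\eqref{eq:Q}, the kernel of $Q_{\sigma_c}$ is spanned by $\psi_*$, and $Q_{\sigma_c}$ is coercive on $\psi_*^\perp$. The implicit function theorem gives an analytic curve $w(a)=O(a^2)$ on which the derivative of $E_{\sigma_c}$ in $w$ vanishes. Near $0$ the energy is uniformly convex in $w$, so for some $c'>0$,
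\[
E_{\sigma_c}(a\psi_*+w)\ge E_{\sigma_c}(a\psi_*+w(a))+c'\|w-w(a)\|_X^2 .
\]
The computation above applies to $w_a=w(a)/a^2$, and shows that the first term on the right is at least $(\beta+o(1))a^4$. Both inequalities follow.
\end{proof}

\begin{theorem}\label{thm:onset}
Let the hyperparameters be generic. As $\sigma\downarrow\sigma_c$, every $\psi\in\mathcal M_\sigma$ satisfies $\psi=\pm a_\sigma\psi_*+o(a_\sigma)$ in $X$, uniformly over $\mathcal M_\sigma$. In particular,
\[
\Phi(x)=x\pm a_\sigma\sin qx+o(a_\sigma)\ \text{ in }H^2,\qquad\text{where}\quad a_\sigma^2=\frac8{3q^2}\cdot\frac{4\mu_{2k}-\mu}{\mu_{2k}-\mu}\Big(\frac{\sigma^2}{\sigma_c^2}-1\Big).
\]
\end{theorem}

\begin{proof}
Put $\delta=\sigma^2-\sigma_c^2$, so that $a_\sigma^2=\delta q^2/(32\beta)$. A minimizer satisfies $E_{\sigma_c}(\psi)\le\delta R(\psi)\le\delta$, so $\psi\to0$ by Proposition~\ref{prop:global}(ii). Then~\eqref{eq:quartic} and~\eqref{eq:hexp} give
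\[
a^4+\|w\|_X^2\le C\delta\bigl(a^2+\|w\|_X^2\bigr).
\]
Hence $a=O(\delta^{1/2})$ and $w=O(\delta)$. By~\eqref{eq:hexp}, $R(\psi)=q^2a^2/16+o(\delta)$, and therefore
\[
E_\sigma(\psi)\ge\beta a^4-\frac{\delta q^2}{16}a^2+o(\delta^2)=\beta(a^2-a_\sigma^2)^2-\beta a_\sigma^4+o(\delta^2).
\]
The competitor $a_\sigma\psi_*+a_\sigma^2w_*$ has energy $-\beta a_\sigma^4+o(\delta^2)$. Thus $a^2=a_\sigma^2+o(\delta)$.
\end{proof}

\subsection{Rates of Convergence}

Let $\Theta\subset\R^d$ be compact, with the true parameter $m_0=0$ in its interior. We call $F:\Theta\to H^1(0,1)$ a \emph{regular model} if it is continuous and injective, it has an injective derivative at $0$, and $g=F(0)\in C^2[0,1]$. One example is the \emph{warping model}
\[
F(m)=g\circ\Gamma_{-m},\qquad|m|\le1,
\]
where $g\in C^2$ is nonconstant and $\Gamma_m$ is the flow of the vector field $\sin qx$. Its derivative at $0$ is $-g_x\sin qx\neq0$. It is injective by the fixed-point argument at the end of the proof of Lemma~\ref{lem:analytic}.

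\begin{theorem}\label{thm:rates}
Let $F$ be a regular model, and let $\eta_n$ be the noise~\eqref{eq:white} with $\mathbb E\xi_1^4<\infty$. Let $\hat m_n$ be a measurable minimizer of $\dHV(F(m),g+\eta_n)$.
\begin{enumerate}
\item[(i)] If $\sigma<\sigma_c$, then $\hat m_n=O_{\mathbb P}(n^{-1/2})$.
\item[(ii)] If $\sigma=\sigma_c$ and the hyperparameters are generic, then $\hat m_n=O_{\mathbb P}(n^{-1/6})$. For the warping model,
\[
\sqrt n\,\hat m_n^{\,3}\ \longrightarrow\ \mathcal N\Big(0,\frac{q^2\operatorname{Var}(\xi_1^2)}{128\beta^2}\Big)\quad\text{in distribution.}
\]
So the exponent $1/6$ is optimal whenever $\xi_1^2$ is not constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta_n$ be the sum of the norms of $\eta_n$ and $\eta_n^2-\sigma^2$ in the dual of $H^1(0,1)$. The cosine coefficients of both functions are centered, with variance at most $C/n$. Summing with the weights $(1+l^2\pi^2)^{-1}$ gives $\mathbb E\delta_n^2\le C/n$. It therefore suffices to estimate $\hat m_n$ in terms of $\delta_n$ along a realization satisfying~\eqref{eq:noise}. Along such a realization $\delta_n\to0$, since $H^1$ embeds compactly in $C[0,1]$, and $\hat m_n\to0$ by Corollary~\ref{cor:cons}.

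Choose $\psi_n$ so that $(\hat m_n,\psi_n)$ minimizes $G_n(F(m),\psi)$ from~\eqref{eq:Gn}, and let $r_n$ be its residual. Since $G_n(g,0)=0$, Lemma~\ref{lem:basic}(i) gives
\[
E_\sigma(\psi_n)+\|r_n\|^2\le C\delta_n\bigl(\|r_n\|_{H^1}+\|\psi_n\|_X\bigr).
\]
The bracket is bounded, so $\psi_n\to0$ by Proposition~\ref{prop:global}(ii). Because $g\in C^2$ and $\Phi_n\to\id$ in $C^1$,
\begin{equation}\label{eq:res}
r_n=F'(0)\hat m_n+g_x\psi_n(\cdot,1)+o\bigl(|\hat m_n|+\|\psi_n\|_X\bigr)\quad\text{in }H^1 .
\end{equation}
As $F'(0)$ is injective, it follows that $|\hat m_n|+\|r_n\|_{H^1}\le C(\|r_n\|+\|\psi_n\|_X)$ for large $n$. Hence
\begin{equation}\label{eq:basicineq}
E_\sigma(\psi_n)+\|r_n\|^2\le C\delta_n\bigl(\|r_n\|+\|\psi_n\|_X\bigr).
\end{equation}
If $\sigma<\sigma_c$, then $E_\sigma(\psi_n)\ge c\|\psi_n\|_X^2$ by~\eqref{eq:convex}. So $\hat m_n=O(\delta_n)$, which proves (i).

If $\sigma=\sigma_c$, write $\psi_n=a_n\psi_*+w_n$. Then~\eqref{eq:quartic}, \eqref{eq:basicineq} and Young's inequality give
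\[
a_n=O(\delta_n^{1/3}),\qquad\|w_n\|_X+\|r_n\|=O(\delta_n^{2/3}),\qquad\hat m_n=O(\delta_n^{1/3}).
\]
This proves the rate in (ii).

For the warping model,~\eqref{eq:res} reads $r_n=(a_n-\hat m_n)g_x\sin qx+o(\delta_n^{1/3})$ in $H^1$. The bound on $\|r_n\|$ gives $a_n-\hat m_n=o(\delta_n^{1/3})$, and then $\|r_n\|_{H^1}=o(\delta_n^{1/3})$. By~\eqref{eq:hexp}, $h_n-1=\frac12a_nq\cos qx+O(\delta_n^{2/3})$ in $H^1$. Consequently,
\[
G_n(F(\hat m_n),\psi_n)\ge\beta a_n^4+Z_na_n+o(\delta_n^{4/3}),\qquad Z_n=\frac q2\int_0^1(\eta_n^2-\sigma^2)\cos qx\,dx .
\]
Let $b_n=O(\delta_n^{1/3})$ be the real root of $4\beta b_n^3=-Z_n$, and take the competitor $m=b_n$, $\psi=b_n\psi_*+b_n^2w_*$. Its endpoint is
\[
x+b_n\sin qx+\frac q4b_n^2\sin2qx=\Gamma_{b_n}(x)+O(|b_n|^3)\quad\text{in }C^1 .
\]
So its residual is $O(\delta_n)$ in $H^1$, and its value of $G_n$ is $\beta b_n^4+Z_nb_n+o(\delta_n^{4/3})$. Comparing the two values gives
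\[
o(\delta_n^{4/3})\ge a_n^4-4b_n^3a_n+3b_n^4=\tfrac13(a_n-b_n)^2\bigl((a_n-b_n)^2+2(a_n+2b_n)^2\bigr).
\]
Thus $a_n-b_n=o(\delta_n^{1/3})$ and $\hat m_n^3=-Z_n/(4\beta)+o(\delta_n)$. By the Lindeberg central limit theorem, $\sqrt nZ_n$ converges to a centered Gaussian of variance $q^2\operatorname{Var}(\xi_1^2)/8$. This gives the limit law.
\end{proof}

\section{Application to Seismic Inversion}\label{sec:fwi}

A physical forward model need not contain the warped signals of Theorem~\ref{thm:main}, so one might hope that it tolerates more noise. In this section we show that the threshold cannot be raised even for the simplest acoustic problem.

\subsection{A Homogeneous Medium}

Consider the acoustic wave equation in $\R^3$ with constant squared slowness $m$ and a point source with time profile $4\pi\varrho$. A receiver at unit distance records
\[
f_s(x)=\varrho(x-s),\qquad s=\sqrt m .
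\]
We assume that $\varrho\in C_c(\R)$ is nonzero and that $s$ ranges over a compact interval $I$ for which every $f_s$ is supported in $(0,1)$. Let $s_0$ be the true travel time, and let $\hat s_n$ minimize $\dHV(f_s,f_{s_0}+\eta_n)$ over $I$.

\begin{theorem}\label{thm:shift}
If $\sigma\le\sigma_c$, then $\hat s_n\to s_0$ for every $\varrho$, $I$, $s_0$ and every noise of level $\sigma$. For each $\sigma>\sigma_c$, there are a smooth wavelet $\varrho$, an interval $I$ and an interior point $s_0$ such that $\liminf|\hat s_n-s_0|>0$ for every noise of level $\sigma$.
\end{theorem}

\begin{proof}
The first statement is Corollary~\ref{cor:cons}(i). For the second, we construct a signal on which an optimal warp acts as a translation.

Let $\Phi_0\neq\id$ be the endpoint of an element of $\mathcal M_\sigma$. The reflection $x\mapsto1-x$ preserves $E_\sigma$, so we may assume that $\max(\Phi_0-\id)>0$. Choose $\tau>0$ below this maximum and put $T=\Phi_0-\tau$. Let $(a,b)$ be a component of $\{x:T(x)>x\}$. Then $0<a<b<1$, and $T$ fixes $a$ and $b$. Pick $y_0\in(a,b)$. The points $y_j=T^j(y_0)$, $j\in\mathbb Z$, increase from $a$ to $b$. Define
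\[
g=T^{-j}\ \text{ on }[y_j,y_{j+1}),\qquad g=0\ \text{ on }\R\setminus(a,b).
\]
Then $g\circ T=g$, which means $g(\cdot-\tau)\circ\Phi_0=g$. By Theorem~\ref{thm:main}, $g(\cdot-\tau)$ is a global minimizer of $D_\sigma(\cdot,g)$. Its support $\Phi_0([a,b])$ lies in $(0,1)$.

We claim that $g$ is not a global minimizer. Otherwise $g\circ\Phi=g$ almost everywhere for some $\psi\in\mathcal M_\sigma$. Then $\Phi$ preserves $\{g>0\}=(a,b)$, and the equality holds everywhere on this interval by right continuity. If $\Phi(y_0)\in[y_j,y_{j+1})$, it follows that $\Phi=T^j$ just to the right of $y_0$. The map $T$ sends $[a,1]$ into $[a,1-\tau]$, so its nonnegative powers are defined on $[a,1]$. They are analytic there by Lemma~\ref{lem:analytic}, as are $\Phi$ and $\Phi^{-1}$. If $j>0$, analytic continuation gives $1=\Phi(1)=T^j(1)\le1-\tau$. If $j<0$, the same contradiction follows from $\Phi^{-1}=T^{-j}$. If $j=0$, then $\Phi=\id$, contrary to Theorem~\ref{thm:main}(ii). This proves the claim.

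Thus $D_\sigma(g(\cdot-\tau),g)<D_\sigma(g,g)$. By continuity of $D_\sigma$, the inequality persists for a sufficiently fine mollification $\tilde g$ of $g$. Take $s_0=a/2$, $\varrho=\tilde g(\cdot+s_0)$ and $I=[s_0/2,s_0+\tau]$. Then $s_0$ does not minimize the limiting misfit on $I$. By Proposition~\ref{prop:limit}, it is not a limit point of $\hat s_n$.
\end{proof}

The wavelet in this proof is specially designed. Just above the threshold, the same failure occurs for any wavelet of sufficiently high frequency.

\begin{proposition}\label{prop:hf}
Let the hyperparameters be generic. Let $0\ne\varrho\in C_c(\R)$ and $f_s^\ell(x)=\varrho((x-s)/\ell)$, and let $s_0$ be an interior point of a compact interval $I\subset(0,1)$. There is $\sigma_1>\sigma_c$ with the following property. If $\sigma_c<\sigma<\sigma_1$ and $s_\ell$ minimizes $D_\sigma(f_s^\ell,f_{s_0}^\ell)$ over $I$, then every limit point of $s_\ell$ as $\ell\to0$ equals $\Phi(s_0)$ for some $\psi\in\mathcal M_\sigma$.
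\end{proposition}

\begin{proof}
By Theorem~\ref{thm:onset}, we can choose $\sigma_1$ so that every $\psi\in\mathcal M_\sigma$ satisfies
\[
\tfrac12<h<2,\qquad\Phi(s_0)\in I,\qquad\int_\R\bigl(\varrho(\Phi_x(s_0)y)-\varrho(y)\bigr)^2dy<\tfrac18\|\varrho\|^2 .
\]
Test~\eqref{eq:D} with one such $\psi$ and $s=\Phi(s_0)$, and substitute $x=s_0+\ell y$. For small $\ell$, this gives
\begin{equation}\label{eq:hf}
D_\sigma(f_{s_\ell}^\ell,f_{s_0}^\ell)\le\min E_\sigma+\tfrac14\ell\|\varrho\|^2 .
\end{equation}
The optimal flows $\psi_\ell$ therefore form a minimizing family for $E_\sigma$. Along a sequence with $s_\ell\to s$, we may assume that $\psi_\ell\rightharpoonup\psi\in\mathcal M_\sigma$. If $s\ne\Phi(s_0)$, then eventually $f_{s_\ell}^\ell\circ\Phi_\ell$ and $f_{s_0}^\ell$ have disjoint supports, and $h_\ell>\frac12$. The left-hand side of~\eqref{eq:hf} is then at least $\min E_\sigma+\frac12\ell\|\varrho\|^2$, a contradiction.
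\end{proof}

By Theorem~\ref{thm:onset}, the limiting travel-time error is $\pm a_\sigma\sin qs_0+o(a_\sigma)$. If $\sin qs_0\ne0$ and $\sigma$ is close enough to $\sigma_c$, this error is nonzero and does not shrink with the wavelength $\ell$. The \emph{global} minimizer of the limiting misfit then misses the true arrival by arbitrarily many cycles.

\subsection{Choice of the Hyperparameters}

Since $\mu\ge\lambda+2\sqrt{\kappa\varepsilon}$, a simple sufficient condition for consistency is
\[
\lambda+2\sqrt{\kappa\varepsilon}\ \ge\ \sigma^2/\pi^2 .
\]
Table~\ref{tab:thr} lists the thresholds for the two parameter sets used in~\cite{NY}. They are absolute amplitudes, so the corresponding signal-to-noise ratios depend on how the traces are scaled.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
\textbf{Parameter set} & $\kappa$ & $\lambda$ & $\varepsilon$ & critical mode $k$ & $\sigma_c$\\ \midrule
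Marmousi & $10^{-4}$ & $10^{-4}$ & $10^{-12}$ & $32$ & $0.0314$\\
BP salt & $10^{-8}$ & $10^{-8}$ & $10^{-4}$ & $1$ & $0.0987$\\ \bottomrule
\end{tabular}
\caption{Critical noise levels computed from~\eqref{eq:mu}, for a recording window rescaled to $[0,1]$.}
\label{tab:thr}
\end{table}

\begin{remark}
Small hyperparameters can be kept if the misfit is corrected. Add $\tau R(\psi)$, with $\tau\ge0$, inside the minimum in~\eqref{eq:lag}. The proof of Proposition~\ref{prop:limit} is unchanged, and $E_\sigma$ becomes $K-(\sigma^2-\tau)R$. By Proposition~\ref{prop:global} and $R\ge0$, this is positive on $U\setminus\{0\}$ whenever $\tau\ge\sigma^2-\sigma_c^2$. An upper bound on the noise variance is therefore enough to restore consistency.
\end{remark}

\section{Conclusion}\label{sec:concl}

The HV misfit is consistent under stationary centered noise exactly up to the level $\sigma_c=\pi\sqrt\mu$. Below this level, noise softens the horizontal part of the Hessian, but the minimizer and the parametric rate are unchanged. At this level, consistency survives and the rate can fall to $n^{-1/6}$. Above it, compressing the noise saves more than it costs, and the best fit is a warped signal.

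These results concern the exact metric and its global minimizers. They do not cover the interpolation errors of a numerical scheme whose grid is as coarse as the noise, and we have not run numerical experiments. Noise whose variance changes along the record, and the shape of the optimal warps far above the threshold, remain to be studied.

\end{document}
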